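# A short proof of the error estimate for the Robin penalization of Dirichlet control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dirichlet boundary control, with bound constraints and a quadratic control cost, of a monotone semilinear elliptic equation in a convex polygon. A theorem of Casas, Mateos and Raymond states that a local solution satisfying a second order sufficient condition is the uniform limit of local solutions of the Robin penalized problems, with an $L^2$ error of order $\varepsilon^{1-1/p}$. We give a short proof, based on one weighted energy inequality and one compactness argument. It applies to every finite $p>2$ such that the data are $p$-integrable and $1-1/p<\pi/\omega-1/2$, where $\omega$ is the largest angle. This range contains the original exponent.

**Mathematics Subject Classification.** 49M30, 49K20, 35B30.

**Keywords and phrases.** Dirichlet control, Robin penalization, weighted energy estimate.

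## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded open convex polygon with boundary $\Gamma$, and let $N>0$ and $-\infty<\alpha<\beta<\infty$. For $0\le\varepsilon\le1$ we consider

$$
(P_\varepsilon)\quad
\begin{cases}
\displaystyle\min J_\varepsilon(u)=\int_\Omega L(x,y_{\varepsilon,u})\,dx+\frac N2\int_\Gamma u^2\,d\sigma,\\[2mm]
u\in U_{ad}=\{u\in L^2(\Gamma):\alpha\le u\le\beta\text{ a.e.}\},\\[1mm]
-\Delta y_{\varepsilon,u}+a(x,y_{\varepsilon,u})=0\ \text{ in }\Omega,\qquad \varepsilon\partial_\nu y_{\varepsilon,u}+y_{\varepsilon,u}=u\ \text{ on }\Gamma .
\end{cases}
$$

The case $\varepsilon=0$ is the Dirichlet control problem $(P)$, with cost $J=J_0$. Our aim is a simple proof of the main theorem of Casas, Mateos and Raymond [5]. Under the assumptions of Section 2, it says that a local solution $\bar u$ of $(P)$ satisfying a second order sufficient condition is approximated by local solutions $\bar u_\varepsilon$ of $(P_\varepsilon)$, with

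$$\|\bar u-\bar u_\varepsilon\|_{L^2(\Gamma)}\le C\varepsilon^{1-1/p}.$$

Convergence of this penalization was proved in [10] for the Navier–Stokes equations. For unconstrained linear problems in convex polygons, every order below $1/2$ was obtained in [2]. The Robin problem itself was analysed in smooth domains in [7]. The argument of [5], which is the only proof of the above estimate known to us, develops the Robin problem in the scale $H^s(\Gamma)$, $-1\le s\le1$. It uses compatibility conditions for traces at the corners, the Jerison–Kenig theory [11], and interpolation. Its nonlinear part uses quadratic growth and coercivity on an enlarged critical cone.

None of these tools is needed here. Three observations replace them.

1. If $-\Delta\varphi\ge0$ and $\varphi=0$ on $\Gamma$, then $|\nabla\varphi|$ extends $-\partial_\nu\varphi$ to $\Omega$. This gives all the required regularity of normal derivatives.
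2. Let $\delta=\operatorname{dist}(\cdot,\Gamma)$. If $y$ is harmonic and $\varepsilon\partial_\nu y+y=u$, testing with $(\delta+\varepsilon)y$ gives $\int_\Omega(\delta+\varepsilon)|\nabla y|^2\le\frac12\int_\Gamma u^2$. The exponent $1-1/p$ then comes from Hölder's inequality.
3. The error estimate holds for every admissible $u$ near $\bar u$ with $J_\varepsilon'(u)(\bar u-u)\ge0$. This one statement gives both the existence of local solutions and the estimate for all of them.

These steps have precedents. The bound $\int_\Omega\delta|\nabla y|^2\le C\int_\Gamma y^2$ for harmonic functions is classical. Pfefferer and Vexler [13] deduce it from [11], prove a finite element analogue with a regularized distance, and apply it to Dirichlet control; see also [14]. Kovařík and Laptev [12] use a shifted distance and integration along normal segments to prove Hardy inequalities for Robin Laplacians. The contradiction argument behind the third observation follows a well-known pattern, for which we refer to Casas and Tröltzsch [4].

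## 2. Assumptions and main results

The functions $a,L:\Omega\times\mathbb R\to\mathbb R$ are measurable in $x$ and of class $C^2$ in $y$. Primes denote derivatives in $y$, and we usually omit $x$. As in [5], we assume the following for some $\bar p\in(2,\infty]$ and every $M>0$.

- **(A1)** $a(\cdot,0)\in L^{\bar p}(\Omega)$ and $a'\ge0$. On $\Omega\times[-M,M]$, the functions $a'$ and $a''$ are bounded, and $a''$ is Lipschitz in $y$ uniformly in $x$.
- **(A2)** $L(\cdot,0)\in L^1(\Omega)$. On $\Omega\times[-M,M]$, we have $|L'|\le\Psi_M$ for some $\Psi_M\in L^{\bar p}(\Omega)$, and $L''$ is bounded and Lipschitz in $y$ uniformly in $x$.

Let $\omega<\pi$ be the largest angle of $\Omega$. Put $p_\Omega=2/(2-\pi/\omega)$ if $\omega>\pi/2$, and $p_\Omega=\infty$ otherwise. We fix an exponent $p$ with

$$2<p<\infty,\qquad p\le\bar p,\qquad 1-\frac1p<\frac\pi\omega-\frac12. \tag{2.1}$$

The exponent of [5] is $\min\{\bar p,p_\Omega\}$, or any finite $p>2$ if this minimum is infinite. It satisfies (2.1), because $p\le p_\Omega$ implies $1-1/p\le\pi/(2\omega)<\pi/\omega-1/2$.

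We write $B_\rho(\bar u)=\{u:\|u-\bar u\|_{L^\infty(\Gamma)}<\rho\}$. A local solution is a control that minimizes the cost over the admissible controls in some such ball centred at it.

**Theorem 2.1.** *Assume (A1), (A2) and (2.1). Let $\bar u$ be a local solution of $(P)$ satisfying the second order sufficient condition (6.2). Then there are $\rho,\varepsilon^*,C>0$ such that, for $0<\varepsilon<\varepsilon^*$, problem $(P_\varepsilon)$ has a local solution in $B_\rho(\bar u)\cap U_{ad}$, and every local solution $\bar u_\varepsilon$ in this set satisfies*

$$\|\bar u-\bar u_\varepsilon\|_{L^2(\Gamma)}\le C\varepsilon^{1-1/p}. \tag{2.2}$$

*Moreover, $\bar u$ and $\bar u_\varepsilon$ are continuous, and every such family $\{\bar u_\varepsilon\}$ converges to $\bar u$ in $C(\Gamma)$ as $\varepsilon\to0$.*

The proof rests on a result about the Laplacian alone. A subscript $\Omega$ or $\Gamma$ on a norm or inner product refers to $L^2(\Omega)$ or $L^2(\Gamma)$. For $\varepsilon>0$, $u\in L^2(\Gamma)$ and $f\in L^2(\Omega)$, let $y=S_\varepsilon u+G_\varepsilon f\in H^1(\Omega)$ be the solution of

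$$\varepsilon(\nabla y,\nabla w)_\Omega+(y,w)_\Gamma=(u,w)_\Gamma+\varepsilon(f,w)_\Omega\qquad\forall w\in H^1(\Omega). \tag{2.3}$$

Let $G_0f\in H^2(\Omega)\cap H^1_0(\Omega)$ solve $-\Delta G_0f=f$. The harmonic extension $S_0:L^2(\Gamma)\to L^2(\Omega)$ is defined by transposition, that is, by

$$S_0^*f=-\partial_\nu G_0f .$$

The operators $G_\varepsilon$ are self-adjoint and nonnegative on $L^2(\Omega)$. Testing the equation with its solution shows that they are bounded from $L^2(\Omega)$ to $H^1(\Omega)$, uniformly in $0\le\varepsilon\le1$. In particular, they are compact on $L^2(\Omega)$.

**Theorem 2.2.** *Let $p$ satisfy (2.1) and let $0\le\varepsilon\le1$. The following statements hold with $C=C(\Omega,p)$.*

*(a) The operator $S_\varepsilon:L^2(\Gamma)\to L^2(\Omega)$ is compact. In the $L^2$ operator norms,*

$$\|S_\varepsilon-S_0\|\le C\varepsilon^{1/2},\qquad\|G_\varepsilon-G_0\|\le C\varepsilon .$$

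*If $u$ is the trace of $U\in H^1(\Omega)$, then $\|(S_\varepsilon-S_0)u\|_\Omega\le C\varepsilon\|\nabla U\|_\Omega$.*

*(b) For $u\in L^\infty(\Gamma)$ and $f\in L^p(\Omega)$,*

$$\|S_\varepsilon u\|_{L^\infty(\Omega)}\le\|u\|_{L^\infty(\Gamma)},\qquad \|G_\varepsilon f\|_{L^\infty(\Omega)}+\|S_\varepsilon^*f\|_{L^\infty(\Gamma)}\le C\|f\|_{L^p(\Omega)}.$$

*(c) For $f\in L^p(\Omega)$, the function $S_0^*f$ is the trace of an element of $H^1(\Omega)\cap C(\bar\Omega)$, and*

$$\|(S_\varepsilon^*-S_0^*)f\|_\Gamma\le C\varepsilon^{1-1/p}\|f\|_{L^p(\Omega)}.$$

*Moreover, $S_\varepsilon^*f\in C(\Gamma)$, and $S_\varepsilon^*f\to S_0^*f$ in $C(\Gamma)$ as $\varepsilon\to0$.*

**Remark 2.3.** Condition (2.1) also allows exponents above $p_\Omega$. For a regular hexagon and $\bar p=\infty$, it gives every order below $1$, whereas the order in [5] is $3/4$. The endpoint $p=p_\Omega<\infty$ requires some care. The $W^{2,p}$ regularity stated in [5, Lemma A.2] fails there, as a cut-off of $r^{\pi/\omega}\sin(\pi\theta/\omega)$ shows (cf. [1]). We use global $W^{2,q}$ regularity only for $q<p_\Omega$.

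Sections 3 and 4 treat the state equation and the first order conditions. This material is known [3, 6], but the proofs are short and we include them. Section 5 compares the Dirichlet and Robin optimality systems, and Section 6 proves Theorem 2.1. Theorem 2.2 is proved in Appendix A, independently of Sections 3–6.

## 3. The state equation

For $u\in U_{ad}$, the state equation of $(P_\varepsilon)$ reads

$$y+G_\varepsilon a(y)=S_\varepsilon u,\qquad y\in L^\infty(\Omega). \tag{3.1}$$

This is the weak formulation if $\varepsilon>0$, and the transposition formulation if $\varepsilon=0$. We first consider its linearization.

**Lemma 3.1.** *Let $0\le\varepsilon\le1$, and let $b$ be measurable with $0\le b\le M$. Then $T_{\varepsilon,b}=(I+G_\varepsilon b)^{-1}$ exists on $L^2(\Omega)$, with norm at most $C(M)$.*

*Suppose further that $0\le b_k\le M$, that $b_k\to b$ and $h_k\to h$ in $L^2(\Omega)$, and that either $\varepsilon_k\equiv\varepsilon$ or $\varepsilon_k\to\varepsilon=0$. Then $T_{\varepsilon_k,b_k}h_k\to T_{\varepsilon,b}h$ in $L^2(\Omega)$.*

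*Proof.* Let $z+G_\varepsilon(bz)=h$. Multiplying by $bz$ and using $G_\varepsilon\ge0$, we get

$$\|bz\|_\Omega^2\le M(bz,z)_\Omega\le M(bz,h)_\Omega .$$

Hence $\|bz\|_\Omega\le M\|h\|_\Omega$ and $\|z\|_\Omega\le(1+M\|G_\varepsilon\|)\|h\|_\Omega$. The Fredholm alternative gives the first claim. For the second, let $z=T_{\varepsilon,b}h$. By dominated convergence and Theorem 2.2(a),

$$T_{\varepsilon_k,b_k}h_k-z=T_{\varepsilon_k,b_k}\big(h_k-z-G_{\varepsilon_k}(b_kz)\big)\to0.\qquad\square$$

For a function $\Phi(x,y)$ we use the divided difference

$$\Phi[y_1,y_2]=\int_0^1\Phi'(y_2+\theta(y_1-y_2))\,d\theta ,$$

so that $\Phi(y_1)-\Phi(y_2)=\Phi[y_1,y_2]\,(y_1-y_2)$.

**Lemma 3.2.** *There is $K>0$ such that, for all $0\le\varepsilon\le1$ and $u\in U_{ad}$, equation (3.1) has a unique solution $y_{\varepsilon,u}$, and $|y_{\varepsilon,u}|\le K$. The states $y_1,y_2$ of $u_1,u_2\in U_{ad}$ satisfy*

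$$y_1-y_2=T_{\varepsilon,a[y_1,y_2]}S_\varepsilon(u_1-u_2). \tag{3.2}$$

*Moreover, $J_\varepsilon$ is weakly sequentially lower semicontinuous on $U_{ad}\subset L^2(\Gamma)$.*

*Proof.* Subtracting the equations gives (3.2), and hence uniqueness.

For existence, let $h=S_\varepsilon u-G_\varepsilon a(0)$. By Theorem 2.2(b), $|h|\le K/2$ for some $K$ independent of $\varepsilon$ and $u$. The function

$$\tilde a(x,t)=a\big(x,\operatorname{Proj}_{[-K,K]}(h(x)+t)\big)-a(x,0)$$

is bounded and nondecreasing in $t$, and $t\,\tilde a(x,t)\ge0$ for $|t|\ge K/2$. Minimizing the associated convex energy gives a weak solution $\zeta$ of

$$-\Delta\zeta+\tilde a(x,\zeta)=0\ \text{ in }\Omega,\qquad\varepsilon\partial_\nu\zeta+\zeta=0\ \text{ on }\Gamma .$$

Testing with $(\pm\zeta-K/2)^+$ gives $|\zeta|\le K/2$. The truncation is therefore inactive, and $y=h+\zeta$ solves (3.1).

Finally, (3.2) and the compactness of $S_\varepsilon$ show that weakly convergent controls have states converging in $L^2(\Omega)$. Since $|L(y_1)-L(y_2)|\le\Psi_K|y_1-y_2|$, the last claim follows. $\square$

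## 4. First order conditions

For $u\in U_{ad}$ and $y=y_{\varepsilon,u}$, put $f_{\varepsilon,u}=T_{\varepsilon,a'(y)}^*L'(y)$. Equivalently,

$$f_{\varepsilon,u}+a'(y)\,G_\varepsilon f_{\varepsilon,u}=L'(y). \tag{4.1}$$

Thus $G_\varepsilon f_{\varepsilon,u}$ is the usual adjoint state.

**Lemma 4.1.** *Let $0\le\varepsilon\le1$ and $u,u+w\in U_{ad}$. The one-sided derivative of $J_\varepsilon$ at $u$ in the direction $w$ is*

$$J_\varepsilon'(u)w=(Nu+S_\varepsilon^*f_{\varepsilon,u},\,w)_\Gamma .$$

*If $u$ is a local solution of $(P_\varepsilon)$, then $J'_\varepsilon(u)w\ge0$ for all such $w$, that is,*

$$u=\operatorname{Proj}_{[\alpha,\beta]}\big(-N^{-1}S_\varepsilon^*f_{\varepsilon,u}\big). \tag{4.2}$$

*Proof.* Let $y_t=y_{\varepsilon,u+tw}$. By (3.2) and Lemma 3.1, $y_t\to y$ and $(y_t-y)/t\to z=T_{\varepsilon,a'(y)}S_\varepsilon w$ in $L^2(\Omega)$ as $t\downarrow0$. Also $L[y_t,y]\to L'(y)$ in $L^2(\Omega)$. The first term of the cost therefore has derivative $(L'(y),z)_\Omega=(S_\varepsilon^*f_{\varepsilon,u},w)_\Gamma$. The remaining claims follow from the convexity of $U_{ad}$. $\square$

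From now on $\bar u$ is a fixed local solution of $(P)$. We set

$$\bar y=y_{0,\bar u},\qquad\bar f=f_{0,\bar u},\qquad\bar\varphi=G_0\bar f,\qquad \bar d=N\bar u+S_0^*\bar f=N\bar u-\partial_\nu\bar\varphi,$$

and $F(x,y)=L(x,y)-\bar\varphi(x)a(x,y)$. Since $\bar\varphi\in H^2(\Omega)\subset L^\infty(\Omega)$, equation (4.1) gives

$$\bar f=F'(\bar y)\in L^p(\Omega).$$

The function $F''$ is bounded and Lipschitz in $y$ for $|y|\le K$. The projection in (4.2) preserves $H^1(\Omega)\cap C(\bar\Omega)$, so Theorem 2.2(c) shows that

$$\bar u\ \text{ is the trace of a function in }H^1(\Omega)\cap C(\bar\Omega). \tag{4.3}$$

## 5. The adjoint equation and uniform convergence

In the next lemma, $O(\varepsilon)$ denotes a function whose $L^2(\Omega)$ norm is at most $C\varepsilon$, with $C$ independent of $u$ and $\varepsilon$.

**Lemma 5.1.** *Let $u\in U_{ad}$, $y=y_{\varepsilon,u}$ and $f=f_{\varepsilon,u}$. Then*

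$$y-\bar y=T_{\varepsilon,a[y,\bar y]}S_\varepsilon(u-\bar u)+O(\varepsilon), \tag{5.1}$$

$$f-\bar f=T^*_{\varepsilon,a'(y)}\big(F'(y)-F'(\bar y)\big)+O(\varepsilon). \tag{5.2}$$

*In particular, $\|y-\bar y\|_\Omega+\|f-\bar f\|_\Omega\le C(\|u-\bar u\|_\Gamma+\varepsilon)$.*

*Proof.* From (3.1) and (4.1) we obtain

$$(I+G_\varepsilon a[y,\bar y])(y-\bar y)=S_\varepsilon(u-\bar u)+(S_\varepsilon-S_0)\bar u-(G_\varepsilon-G_0)a(\bar y),$$

$$(I+a'(y)G_\varepsilon)(f-\bar f)=F'(y)-F'(\bar y)-a'(y)(G_\varepsilon-G_0)\bar f .$$

The three terms containing $S_\varepsilon-S_0$ or $G_\varepsilon-G_0$ are $O(\varepsilon)$, by Theorem 2.2(a) and (4.3). Now apply Lemma 3.1. $\square$

**Proposition 5.2.** *Let $\varepsilon_k\to0$, and let $u_k$ be local solutions of $(P_{\varepsilon_k})$ with $u_k\to\bar u$ in $L^2(\Gamma)$. Then $u_k\in C(\Gamma)$ and $u_k\to\bar u$ in $C(\Gamma)$.*

*Proof.* Write $y_k=y_{\varepsilon_k,u_k}$ and $f_k=f_{\varepsilon_k,u_k}$. By Lemma 5.1, $f_k\to\bar f$ in $L^2(\Omega)$. Hence $G_{\varepsilon_k}f_k$ is bounded in $H^1(\Omega)\subset L^{2p}(\Omega)$, and

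$$f_k-\bar f=L'(y_k)-L'(\bar y)-a'(y_k)G_{\varepsilon_k}f_k+a'(\bar y)\bar\varphi$$

is bounded in $L^{2p}(\Omega)$. By Hölder's inequality, $f_k\to\bar f$ in $L^p(\Omega)$. Now (4.2) and Theorem 2.2(b),(c) show that $u_k$ is continuous and that

$$N\|u_k-\bar u\|_{L^\infty(\Gamma)}\le C\|f_k-\bar f\|_{L^p(\Omega)}+\|(S_{\varepsilon_k}^*-S_0^*)\bar f\|_{L^\infty(\Gamma)}\to0.\qquad\square$$

## 6. The second order condition and the error estimate

The critical cone $C_{\bar u}$ consists of the functions $v\in L^2(\Gamma)$ such that $\bar d\,v=0$ a.e. and

$$v\ge0\ \text{ where }\bar u=\alpha,\qquad v\le0\ \text{ where }\bar u=\beta. \tag{6.1}$$

Let $z_v=T_{0,a'(\bar y)}S_0v$ be the transposition solution of $-\Delta z+a'(\bar y)z=0$ in $\Omega$, $z=v$ on $\Gamma$. The second order sufficient condition, which is condition (6.4) of [5], reads

$$J''(\bar u)v^2:=N\|v\|_\Gamma^2+\int_\Omega F''(\bar y)z_v^2\,dx>0\qquad\forall v\in C_{\bar u}\setminus\{0\}. \tag{6.2}$$

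**Proposition 6.1.** *Assume (6.2). There are $r,\varepsilon_1,C>0$ with the following property. If $0<\varepsilon<\varepsilon_1$ and $u\in U_{ad}$ satisfies*

$$\|u-\bar u\|_\Gamma\le r\qquad\text{and}\qquad J_\varepsilon'(u)(\bar u-u)\ge0, \tag{6.3}$$

*then $\|u-\bar u\|_\Gamma\le C\varepsilon^{1-1/p}$.*

*Proof.* Otherwise there are $\varepsilon_k\to0$ and $u_k\in U_{ad}$ with $J'_{\varepsilon_k}(u_k)(\bar u-u_k)\ge0$ and

$$t_k:=\|u_k-\bar u\|_\Gamma\to0,\qquad\varepsilon_k^{1-1/p}=o(t_k).$$

Along a subsequence, $v_k=(u_k-\bar u)/t_k$ converges weakly to some $v$ with $\|v\|_\Gamma\le1$. Each $v_k$ satisfies (6.1), and hence so does $v$. By (4.2), $\bar u=\alpha$ where $\bar d>0$, and $\bar u=\beta$ where $\bar d<0$. Thus $\bar d\,v_k\ge0$ and $\bar d\,v\ge0$ a.e.

Write $S_k=S_{\varepsilon_k}$, $y_k=y_{\varepsilon_k,u_k}$ and $f_k=f_{\varepsilon_k,u_k}$. By Theorem 2.2(a), $S_kv_k\to S_0v$ in $L^2(\Omega)$. By Lemma 5.1, $y_k\to\bar y$ in $L^2(\Omega)$. Then (5.1) and Lemma 3.1 give

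$$\frac{y_k-\bar y}{t_k}\to z_v\qquad\text{and}\qquad z_k:=T_{\varepsilon_k,a'(y_k)}S_kv_k\to z_v\qquad\text{in }L^2(\Omega).$$

The functions $F'[y_k,\bar y]$ are uniformly bounded and converge to $F''(\bar y)$ in $L^2(\Omega)$. Hence (5.2) yields

$$\frac{(f_k-\bar f,S_kv_k)_\Omega}{t_k}=\int_\Omega F'[y_k,\bar y]\,\frac{y_k-\bar y}{t_k}\,z_k\,dx+o(1)\ \longrightarrow\ Q:=\int_\Omega F''(\bar y)z_v^2\,dx .$$

By Lemma 4.1 and Theorem 2.2(c),

$$
\begin{aligned}
0&\ge(Nu_k+S_k^*f_k,v_k)_\Gamma\\
&=(\bar d,v_k)_\Gamma+Nt_k+(f_k-\bar f,S_kv_k)_\Omega+\big((S_k^*-S_0^*)\bar f,v_k\big)_\Gamma\\
&=(\bar d,v_k)_\Gamma+t_k\big(N+Q+o(1)\big).
\end{aligned}
$$

Since $(\bar d,v_k)_\Gamma\ge0$, we conclude that $(\bar d,v)_\Gamma=0$ and $N+Q\le0$. The first relation gives $v\in C_{\bar u}$. The second gives $Q<0$, so $v\ne0$, and $J''(\bar u)v^2\le N+Q\le0$. This contradicts (6.2). $\square$

*Proof of Theorem 2.1.* Take $r$ from Proposition 6.1, and put

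$$V=\{u\in U_{ad}:\|u-\bar u\|_\Gamma\le r\},\qquad\rho=r\,\sigma(\Gamma)^{-1/2}.$$

Then $B_\rho(\bar u)\cap U_{ad}\subset V$. By Lemma 4.1, every local solution of $(P_\varepsilon)$ in $V$ satisfies (6.3), and therefore (2.2) if $\varepsilon<\varepsilon_1$. The statements on continuity and uniform convergence follow from (4.3) and Proposition 5.2.

It remains to prove existence. By Lemma 3.2, $J_\varepsilon$ has a minimizer $u_\varepsilon$ on the weakly compact set $V$. Since $V$ is convex and contains $\bar u$, this minimizer satisfies (6.3). For small $\varepsilon$ we thus have $\|u_\varepsilon-\bar u\|_\Gamma\le C\varepsilon^{1-1/p}<r$. So $u_\varepsilon$ is a local solution of $(P_\varepsilon)$, even in the sense of $L^2(\Gamma)$. By Proposition 5.2, it lies in $B_\rho(\bar u)$ for all sufficiently small $\varepsilon$. $\square$

## Appendix A: Linear estimates in convex polygons

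We use two textbook regularity results.

- **(R1)** For $2\le q<p_\Omega$, the operator $G_0:L^q(\Omega)\to W^{2,q}(\Omega)$ is bounded [9, Thm. 4.4.3.7]. For each fixed $\varepsilon>0$, $G_\varepsilon$ maps $L^2(\Omega)$ into $H^2(\Omega)$ [9, Thm. 3.2.3.1]. The latter fact serves only to know that $G_\varepsilon f$ is continuous.
- **(R2)** Let $D$ be a bounded domain, $\Sigma$ a relatively open, locally straight part of $\partial D$, and $D'\subset D$ with $\overline{D'}\subset D\cup\Sigma$. If $\varphi\in H^2(D)$ vanishes on $\Sigma$ and $\Delta\varphi\in L^p(D)$, then
$$\|\nabla^2\varphi\|_{L^p(D')}\le C\big(\|\Delta\varphi\|_{L^p(D)}+\|\varphi\|_{L^p(D)}\big).$$
See [8, Thm. 9.13 and Lemma 9.16]. We need this only when $p\ge p_\Omega$.

Throughout the appendix $0<\varepsilon\le1$ and $\delta=\operatorname{dist}(\cdot,\Gamma)$.

### A.1. The weighted energy inequality

By convexity, a nearest boundary point of $x\in\Omega$ is never a vertex. It is unique for $x$ outside finitely many lines. Up to a null set, $\Omega$ is therefore the disjoint union of normal segments $\{\xi-t\nu(\xi):0<t<\ell(\xi)\}$, $\xi\in\Gamma$, on which $\delta=t$ and $\nabla\delta=-\nu(\xi)$. Since the sides are straight, Fubini's theorem gives

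$$\int_\Omega h\,dx=\int_\Gamma\int_0^{\ell(\xi)}h(\xi-t\nu(\xi))\,dt\,d\sigma(\xi). \tag{A.1}$$

**Lemma A.1.** *If $u\in L^2(\Gamma)$ and $y=S_\varepsilon u$, then*

$$\int_\Omega(\delta+\varepsilon)|\nabla y|^2\,dx\le\frac12\|u\|_\Gamma^2 .$$

*Proof.* By (A.1),

$$-\int_\Omega\nabla\delta\cdot\nabla(y^2)\,dx=-\int_\Gamma\int_0^{\ell(\xi)}\partial_t(y^2)\,dt\,d\sigma\le\|y\|_\Gamma^2 .$$

This holds for $y\in C^1(\bar\Omega)$, and the resulting inequality extends to $H^1(\Omega)$ by density. Now test (2.3) with $w=(\delta+\varepsilon)y/\varepsilon$, whose trace is that of $y$:

$$\int_\Omega(\delta+\varepsilon)|\nabla y|^2\,dx=(u-y,y)_\Gamma-\frac12\int_\Omega\nabla\delta\cdot\nabla(y^2)\,dx\le(u,y)_\Gamma-\frac12\|y\|_\Gamma^2\le\frac12\|u\|_\Gamma^2.\qquad\square$$

### A.2. Extension of the normal derivative

**Lemma A.2.** *For $f\in L^p(\Omega)$ there is $g\in H^1(\Omega)\cap C(\bar\Omega)$ with trace $S_0^*f$ such that*

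$$\|\nabla g\|_\Omega\le C\|f\|_\Omega,\qquad\|g\|_{L^\infty(\Omega)}\le C\|f\|_{L^p(\Omega)},\qquad\|(\delta+\varepsilon)^{-1/2}\nabla g\|_\Omega\le C\varepsilon^{-1/p}\|f\|_{L^p(\Omega)}.$$

*Proof.* Treating $f^+$ and $f^-$ separately, we may assume $f\ge0$. Then $\varphi=G_0f\ge0$, and by (R1), $\varphi\in W^{2,q}(\Omega)\subset C^1(\bar\Omega)$ for some $q\in(2,p]$. Take

$$g=|\nabla\varphi|.$$

On each side the tangential derivative of $\varphi$ vanishes and $\partial_\nu\varphi\le0$. Hence $g=-\partial_\nu\varphi=S_0^*f$ on $\Gamma$. Since $|\nabla g|\le|\nabla^2\varphi|$, the first two estimates follow from (R1).

For the third, let $1/m=1/2-1/p$, so that $m>2$. Fix a vertex $x_0$ and put $\Omega_R=\Omega\cap B(x_0,R)$. The nearest boundary point of any $x\in\Omega_R$ lies in $B(x_0,2R)$. Thus (A.1) gives

$$\|(\delta+\varepsilon)^{-1/2}\|_{L^m(\Omega_R)}\le\Big(CR\int_0^\infty(t+\varepsilon)^{-m/2}\,dt\Big)^{1/m}\le CR^{1/m}\varepsilon^{-1/p}. \tag{A.2}$$

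If $p<p_\Omega$, the third estimate follows from Hölder's inequality, (R1), and (A.2) with $\Omega_R=\Omega$.

If $p\ge p_\Omega$, we apply the same argument on dyadic annuli. By (2.1) we can choose $q\in(2,p_\Omega)$ with

$$\gamma:=\frac12+\frac1p-\frac2q>0 .$$

Normalize $\|f\|_{L^p(\Omega)}=1$. Then $\varphi$ is bounded in $C^{1,1-2/q}(\bar\Omega)$. It vanishes on both sides meeting at $x_0$, so $\nabla\varphi(x_0)=0$ and $|\varphi(x)|\le C|x-x_0|^{2-2/q}$.

Fix $R_0$ so small that $\Omega_{4R_0}$ is a sector, and put $A_R=\Omega_{2R}\setminus\Omega_R$. For $R\le R_0$, (R2) and scaling give

$$\|\nabla^2\varphi\|_{L^p(A_R)}\le C\big(1+R^{-2}\|\varphi\|_{L^p(\Omega_{4R})}\big)\le CR^{2/p-2/q}.$$

By Hölder's inequality and (A.2),

$$\|(\delta+\varepsilon)^{-1/2}\nabla g\|_{L^2(A_R)}\le CR^\gamma\varepsilon^{-1/p}.$$

Sum over $R=2^{-j}R_0$, $j\ge0$, and over the vertices. On the rest of $\Omega$, (R2) bounds $\nabla^2\varphi$ in $L^p$, and Hölder's inequality applies as before. $\square$

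### A.3. Estimates in terms of $\varepsilon$

*Proof of Theorem 2.2.* **Step 1: the error identity.** Let $u\in L^2(\Gamma)$, $y=S_\varepsilon u$ and $f\in L^p(\Omega)$. Take $g$ from Lemma A.2. Testing (2.3) with $G_0f$ gives $(\nabla y,\nabla G_0f)_\Omega=0$, so Green's formula yields $(y,f)_\Omega=(y,g)_\Gamma$. By definition, $(S_0u,f)_\Omega=(u,g)_\Gamma$. Testing (2.3) with $g$, we obtain

$$\big((S_0-S_\varepsilon)u,f\big)_\Omega=(u-y,g)_\Gamma=\varepsilon(\nabla y,\nabla g)_\Omega. \tag{A.3}$$

By Lemmas A.1 and A.2, the modulus of the right-hand side is at most

$$\varepsilon\,\|(\delta+\varepsilon)^{1/2}\nabla y\|_\Omega\,\|(\delta+\varepsilon)^{-1/2}\nabla g\|_\Omega\le C\varepsilon^{1-1/p}\|u\|_\Gamma\|f\|_{L^p(\Omega)}.$$

This proves the estimate in (c).

Since $L^p(\Omega)$ is dense in $L^2(\Omega)$, (A.3) also gives $\|(S_\varepsilon-S_0)u\|_\Omega\le C\varepsilon\|\nabla y\|_\Omega$. By Lemma A.1, $\|\nabla y\|_\Omega\le\varepsilon^{-1/2}\|u\|_\Gamma$. If $u$ is the trace of $U\in H^1(\Omega)$, testing (2.3) with $y-U$ gives $\|\nabla y\|_\Omega\le\|\nabla U\|_\Omega$. This proves both bounds for $S_\varepsilon-S_0$ in (a). The operator $S_\varepsilon$ is compact by Rellich's theorem, and $S_0$ is compact as a limit in norm.

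**Step 2: the maximum principle.** Put $\Lambda_\varepsilon u=(S_\varepsilon u)|_\Gamma$. Testing (2.3) with $(\pm S_\varepsilon u-\|u\|_{L^\infty(\Gamma)})^+$ shows that $S_\varepsilon$ and $\Lambda_\varepsilon$ do not increase $L^\infty$ norms. Letting $\varepsilon\to0$ gives the same for $S_0$.

The symmetry of the left-hand side of (2.3) and Green's formula give, respectively,

$$(G_\varepsilon f)|_\Gamma=\varepsilon S_\varepsilon^*f,\qquad\qquad \psi=S_\varepsilon(\psi+\varepsilon\partial_\nu\psi)-G_\varepsilon\Delta\psi\quad\text{for }\psi\in H^2(\Omega). \tag{A.4}$$

Choosing $\psi=G_0f$ and then taking traces, we find

$$G_\varepsilon f=G_0f+\varepsilon S_\varepsilon S_0^*f,\qquad S_\varepsilon^*f=\Lambda_\varepsilon S_0^*f. \tag{A.5}$$

The first identity gives $\|G_\varepsilon-G_0\|\le C\varepsilon$, which completes (a). Together with (R1) and the bound $\|S_0^*f\|_{L^\infty(\Gamma)}\le C\|f\|_{L^p(\Omega)}$ from Lemma A.2, the two identities give (b).

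**Step 3: uniform convergence.** By (A.4) and (R1), $S_\varepsilon^*f$ is continuous. If $\psi$ is a polynomial, (A.4) shows that on $\Gamma$

$$\psi-\Lambda_\varepsilon\psi=\varepsilon\big(\Lambda_\varepsilon\partial_\nu\psi-S_\varepsilon^*\Delta\psi\big),$$

which tends to $0$ uniformly by Step 2. Polynomials are dense in $C(\Gamma)$, and $\Lambda_\varepsilon$ does not increase $L^\infty$ norms. Hence $\Lambda_\varepsilon h\to h$ uniformly for every $h\in C(\Gamma)$. Taking $h=S_0^*f$ and using (A.5) completes the proof of (c). $\square$
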